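# ON THE SENSITIVITY OF HAN'S MINIMAX METHOD TO ITS STARTING POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case effect of an error σ in the starting point of Han's minimax method, used with identity matrices. For strongly convex functions with Lipschitz gradients, the k-th iterate moves by $O(\sigma^{4^{-k}})$. This exponent is attained on a bounded family of problems formed from quadratics of one variable. If unit steps replace the exact line-search, the sharp exponent is $2^{-k}$.

We also study the solution that the method delivers, for convex quadratics with Hessians at most I/4 and starting points within unit distance of a solution. With unit steps, its worst-case change is of exact order 1/log log(1/σ). With the exact line-search, it can change by an absolute constant on a planar problem with O(log(1/σ)) functions.

AMS (MOS) Subject Classification: 65K05, 90C30, 90C31

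Key Words: Minimax, Quadratic programming, Stability, Lower bound

## SIGNIFICANCE AND EXPLANATION

Short gradient steps on a smooth convex function never increase the distance between two starting points. Their natural extension to minimax problems behaves very differently. In the worst case, solving the quadratic subproblem halves the number of digits on which two runs agree, and the line-search halves it again. Both losses can recur for any prescribed number of iterations, although the functions are well-conditioned quadratics.

## 1. Introduction

Our subject is the problem

$$\text{minimize}\quad \varphi(x)=\max_{1\le i\le m}f_i(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where the $f_i$ are convex and have Lipschitz gradients. Han [3] solves it by a sequence of quadratic programs, each followed by an exact line-search on a penalty function. His convergence proof rests on a stability result [3, Lemma 4.1]: when a fixed base point is perturbed, the solution of the quadratic program moves by at most a constant times the perturbation. The constant depends on the base point. We ask how much of this stability holds uniformly, for the iterates and for their limit.

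Much is known about a single subproblem. Robinson [6] showed that solutions of regular quadratic programs need not be locally Lipschitz. Svaiter [7] proved that 1/2 is the sharp Hölder exponent of the closely related multiobjective steepest descent direction. Mestres, Allibhoy and Cortés [4] give pointwise Lipschitz and Hölder estimates, and study uniqueness for the associated differential equations. Davis and Drusvyatskiy [2, §1.4] ask for the Lipschitz properties of the prox-linear update, which for (1.1) is Han's iteration with a unit step.

These results do not say whether the loss in one subproblem can recur along a run, what the line-search adds, or whether any estimate survives as k → ∞. The closest lower bound for many steps that we know is due to Attia and Koren [1]. They show that Nesterov's accelerated method can amplify an initial error exponentially, so that it becomes large in about log(1/σ) steps. In our last example about log log(1/σ) steps suffice.

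Section 2 fixes the notation. Section 3 finds the sharp Hölder exponents of the k-th iterate for strongly convex functions. Section 4 treats the computed solution for convex quadratics. All results are worst-case results for identity matrices. Except in Theorem 3.4, the problem that gives a lower bound depends on σ.

## 2. The method

At a point $(x,\eta)\in\mathbb R^{n+1}$ the method solves

$$\min_{d,\delta}\ \tfrac12\|d\|^2+\delta\quad\text{s.t.}\quad f_i(x)+\nabla f_i(x)^Td\le\eta+\delta,\quad i=1,\dots,m. \tag{2.1}$$

The solution is unique, and $d=d(x)$ and $\tau=\tau(x)=\eta+\delta$ do not depend on η. We call $f(x)+\nabla f(x)^Td$ the *model value* of a function f. For v in the unit simplex, write $f_v=\sum v_if_i$. The solution is characterized by feasibility together with the existence of a v such that

$$d=-\nabla f_v(x),\qquad f_v(x)+\nabla f_v(x)^Td=\tau. \tag{2.2}$$

Our examples need only the following special case.

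**(T)** If $d=-\nabla f_l(x)$ and no $f_i$ has a larger model value than $f_l$ at this d, then $d=d(x)$.

The next point is $(x,\eta)+\lambda(d,\delta)$. In *Han's method*, λ minimizes $\theta(x+\lambda d,\eta+\lambda\delta)$ over [0,1], where

$$\theta(x,\eta)=\eta+\sum_{i=1}^m\max\{f_i(x)-\eta,0\}.$$

In the *unit-step method*, λ = 1. This is the gradient method for minimax problems in [5, §2.3]. In both methods x stays fixed once it is a solution of (1.1).

Replacing each $f_i(x)$ by $R^{-2}f_i(Rx)$ turns a run $(x_k,\eta_k)$ into the run $(x_k/R,\eta_k/R^2)$ and preserves bounds on the Hessians. We call this *rescaling by R*. A tilde marks the quantities of a second run.

We keep the matrix in (2.1) fixed because an update based on the multipliers can destroy even continuity. For example, take

$$f_{1,2}(s,y)=\tfrac18\big[s^2+y^2\pm y(1-s)\big],\qquad x_0=(1,\pm\sigma),\qquad \eta_0=\varphi(x_0).$$

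As σ → 0, both first iterates tend to (3/4, 0), but the multipliers are (1,0) and (0,1). The BFGS updates of I tend to matrices with first row (1/4, ∓1/8). The two limiting second directions are then mirror images with nonzero y-components.

## 3. Sensitivity of the iterates

We first show that the line-search function grows quadratically, although θ is not strongly convex.

**Lemma 3.1.** Let the $f_i$ be μ-strongly convex, with 0 < μ ≤ 1. Let (d,δ) solve (2.1), and let $\bar\lambda$ minimize $\phi(\lambda)=\theta(x+\lambda d,\eta+\lambda\delta)$ on [0,1]. Then

$$\phi(\lambda)\ge\phi(\bar\lambda)+\tfrac\mu2\|d\|^2(\lambda-\bar\lambda)^2,\qquad 0\le\lambda\le1.$$

**Proof.** Let J be the interval, possibly empty, of those λ ∈ [0,1] for which $f_i(x+\lambda d)\le\eta+\lambda\delta$ for all i. If λ ∈ J and λ < 1, then (2.2) gives

$$\tau-(1-\lambda)\delta\ \ge\ f_v(x+\lambda d)\ \ge\ \tau+(1-\lambda)\|d\|^2.$$

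Hence $\phi'=\delta\le-\|d\|^2$ in the interior of J. Outside J, the convex function ϕ is locally strongly convex with modulus $\mu\|d\|^2$.

Let ϕ be differentiable at t. If the interval between $\bar\lambda$ and t meets the interior of J, then $|\phi'(t)|\ge\|d\|^2$ by convexity. Otherwise ϕ is strongly convex on that interval. In both cases $|\phi'(t)|\ge\mu\|d\|^2|t-\bar\lambda|$, and integration gives the result. Q.E.D.

**Theorem 3.2.** Let the $f_i$ be μ-strongly convex with L-Lipschitz gradients, and let $|\eta_0|$, $|f_i(x_0)|$ and $\|\nabla f_i(x_0)\|$ be at most K. If two runs of Han's method satisfy $\|x_0-\tilde x_0\|+|\eta_0-\tilde\eta_0|\le\sigma\le1$, then

$$\|x_k-\tilde x_k\|\le C\sigma^{4^{-k}},$$

where C depends only on k, m, μ, L and K.

**Proof.** We may assume μ ≤ 1 and σ > 0. The letter C denotes various constants of the stated kind. We have $\|d(x)\|\le\max_i\|\nabla f_i(x)\|$, and $\eta_{j+1}$ lies between $\eta_j$ and $\tau_j$. Thus the first k iterations of both runs take place within distance C of $(x_0,\eta_0)$.

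For two points $x,\tilde x$ in this region, consider the two functions of d given by $\frac12\|d\|^2$ plus the largest model value. They are 1-strongly convex and differ by at most $C\|x-\tilde x\|$ at both minimizers. Adding their quadratic growth inequalities, as in [7], bounds $\|d(x)-d(\tilde x)\|^2$ by $C\|x-\tilde x\|$. Therefore

$$\|d(x)-d(\tilde x)\|+|\tau(x)-\tau(\tilde x)|\le C\|x-\tilde x\|^{1/2}. \tag{3.1}$$

Put $\omega_j=\sigma^{4^{-j}}$. We prove by induction that $\|x_j-\tilde x_j\|\le C\omega_j$ and that at least one of the following holds:

$$\text{(a)}\ \ |\eta_j-\tilde\eta_j|\le C\omega_j^{1/2},\qquad\qquad\text{(b)}\ \ \|d_j\|\le C\omega_{j+1}.$$

This is true for j = 0. Suppose it is true for j. In case (a), (3.1) shows that the two line-search functions differ by at most $C\omega_j^{1/2}$ on [0,1]. Lemma 3.1 then gives

$$|\lambda_j-\tilde\lambda_j|\,\|d_j\|\le C\omega_{j+1}.$$

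In case (b) this inequality is immediate. Together with (3.1), it yields $\|x_{j+1}-\tilde x_{j+1}\|\le C\omega_{j+1}$.

If (a) holds and $\|d_j\|\ge\omega_{j+1}^{1/2}$, then $|\lambda_j-\tilde\lambda_j|\le C\omega_{j+1}^{1/2}$, so (a) holds at j+1. In every other case $\|x_{j+1}-x_j\|\le\|d_j\|\le C\omega_{j+1}^{1/2}$. Then (3.1) gives $\|d_{j+1}\|\le C\omega_{j+2}$, which is (b) at j+1. Q.E.D.

Both square roots can be lost in each of the k iterations.

**Theorem 3.3.** Fix k ≥ 1. For every sufficiently small σ > 0 there are 3k+3 quadratics of one variable, with second derivatives in [1/7, 1], for which the runs of Han's method from (1, 3/5) and (1+σ, 3/5) satisfy

$$|x_k-\tilde x_k|\ge\tfrac1{20}\,3^{-k}\sigma^{4^{-k}}.$$

The coefficients of the quadratics converge as σ → 0. Hence the exponent in Theorem 3.2 cannot be increased.

**Proof.** Define

$$\begin{aligned}
P(s)&=\tfrac9{16}+\tfrac34(s-1)+\tfrac18(s-1)^2,\\
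Q_a(s)&=P(s)-\tfrac1{24}(s-1)^2-a\big[(s-\tfrac13)^2+\tfrac59\big],\\
G_b(s)&=\tfrac45s-\tfrac15+\tfrac14(s-\tfrac13)^2+b\big[(s-1)^2-\tfrac49\big].
\end{aligned}$$

The function $Q_a$ will amplify the error in the subproblem, and $G_b$ will amplify it in the line-search. Set

$$\varepsilon_0=\sigma,\qquad a_i=\tfrac18\sqrt{\varepsilon_i},\qquad b_i=\tfrac18\sqrt{a_i},\qquad\varepsilon_{i+1}=\tfrac{48}{17}b_i.$$

The problem consists of the functions $9^{-i}F(3^ix)$, where $F\in\{P,Q_{a_i},G_{b_i}\}$ and 0 ≤ i ≤ k. Asymptotic notation refers to σ → 0, when all these parameters tend to zero. We show by induction that $(3^jx_j,9^j\eta_j)=(1,\frac35)$ and

$$3^j\tilde x_j=1+\varepsilon_j(1+o(1)),\qquad 9^j\tilde\eta_j=\tfrac35+O(\varepsilon_j). \tag{3.2}$$

Assume this for some j < k and rescale by $3^{-j}$. The functions become $9^{-r}F(3^rs)$ with r = i − j. Write ε, a, b for $\varepsilon_j,a_j,b_j$.

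*The relevant functions.* For $F=P,Q_0,G_0$, the expression $F(t)-\frac34tF'(t)$ equals, respectively,

$$-\tfrac1{16}(t-1)^2,\qquad\tfrac1{48}(t-1)(5-2t),\qquad-\tfrac1{360}(45t^2-57t+62).$$

At integer powers of 3 these are negative, except that the first two vanish at t = 1. So, near s = 1 and d = −3/4, only P and $Q_a$ can have the largest model value.

The concave function $F(t)-\frac35t^2$ has the following signs, and is therefore negative at all other integer powers of 3.

| F | t = 1/9 | t = 1/3 | t = 1 | t = 3 |
|---|---|---|---|---|
| $P,\ Q_0$ | − | + | − | − |
| $G_0$ | − | 0 | + | − |

Consequently, along a search line η = ℓ(s) and near the point (1/3, 1/15),

$$\theta=W+\max\{G_b-\ell,0\},\qquad W(s)=P(s)+Q_a(s)+\tfrac19G_{b_{j+1}}(3s)-2\ell(s). \tag{3.3}$$

Direct differentiation gives

$$W'(\tfrac13)=\tfrac7{12}+\tfrac{23}{36}+\tfrac{17}{45}-2\ell'=2(\tfrac45-\ell'),\qquad W''=\tfrac{11}{12}+o(1).$$

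*The first run.* At s = 1 and $d=-P'(1)=-\frac34$, both P and $Q_a$ have model value 0. By (T) this is the search direction, so $\ell(s)=\frac45s-\frac15$. Both $W'$ and $G_b-\ell$ vanish at s = 1/3. By (3.3) and convexity, the next point is exactly (1/3, 1/15).

*The second run.* Here s = 1+e with e = ε(1+o(1)). Take

$$d=-Q_a'(1+e)=-\tfrac34+\tfrac43a+O(\varepsilon).$$

The model value of $Q_a-P$ is

$$-a+\big(\tfrac43a+\tfrac e{12}\big)\big(\tfrac34-\tfrac43a\big)+o(\varepsilon)=\big(\tfrac1{16}-\tfrac1{36}\big)\varepsilon+o(\varepsilon)>0.$$

By (T), d is the search direction, and $\tau=Q_a(1+e)-d^2=a+O(\varepsilon)$. Up to errors O(ε) in its coefficients, the search line is therefore

$$\ell(s)=\tfrac45s-\tfrac15-\tfrac4{45}a(1-s).$$

At s = 1/3 + u we obtain

$$G_b-\ell=\tfrac8{135}a+(\tfrac14+b)u^2-\tfrac43bu+O(a|u|+\varepsilon).$$

Since $W'(\frac13)=O(a)=o(b)$, the quadratic $W+G_b-\ell$ has its minimum at $u=\frac{16}{17}b(1+o(1))$. At that point

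$$G_b-\ell\ge\big(\tfrac8{135}-\tfrac1{48}+o(1)\big)a>0.$$

By (3.3) and convexity, this point is the result of the line-search. It satisfies $3s=1+\varepsilon_{j+1}(1+o(1))$ and $9\ell(s)=\frac35+O(\varepsilon_{j+1})$, which completes the induction.

Finally, $\varepsilon_{j+1}\ge\frac19\varepsilon_j^{1/4}$, so $\varepsilon_k\ge9^{-4/3}\sigma^{4^{-k}}>\frac1{19}\sigma^{4^{-k}}$. The theorem follows from (3.2). Q.E.D.

For the unit-step method, (3.1) shows that $x_0\mapsto x_k$ is locally Hölder with exponent $2^{-k}$. This is sharp even on a single problem with three functions.

**Theorem 3.4.** For each k ≥ 1 there are three strongly convex quadratics on $\mathbb R^{4k+5}$, with Hessians at most I/4, and a point $\bar x$ with the following property. On no neighborhood of $\bar x$ is the unit-step map $x_0\mapsto x_k$ Hölder with an exponent greater than $2^{-k}$.

**Proof.** Write x = (y,z), where y is a scalar and z has four blocks $z^1,\dots,z^4\in\mathbb R^{k+1}$. Let A be diagonal with distinct entries in [1/8, 1/5]. Let the linear forms $p_0,p_1,q_0,q_1$ be c times the coordinate sums of the four blocks. The functions are g, $g+h_0$ and $g+h_1$, where

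$$g=\tfrac1{16}y^2+\tfrac12\sum_l(z^l)^TAz^l,\qquad h_i=y\,p_i(z)+\tfrac12q_i(z)^2.$$

The Hessian bounds hold for a small fixed c > 0.

Let $z_j$ be obtained from $z_0$ by applying $(I-A)^j$ to each block. Vandermonde matrices are invertible, so we can prescribe the values of the four forms at $z_0,\dots,z_k$. Put $\varepsilon_0=\sigma$ and $\varepsilon_{j+1}=\frac12\sqrt{\varepsilon_j}$, and require

$$(p_i(z_j),q_i(z_j))=\begin{cases}(-\varepsilon_{j+1},0)&\text{if }i\equiv j\pmod2,\\(1,1)&\text{otherwise.}\end{cases}$$

As σ → 0, the point $(0,z_0)$ tends to a limit $\bar x$.

At $(0,z_j)$ and $d=-\nabla g=(0,z_{j+1}-z_j)$, the model value of $h_i$ is 0 if i ≡ j and −1/2 otherwise. By (T), the points $x_j=(0,z_j)$ form a run.

Start the second run at $(\sigma,z_0)$, and suppose that $\tilde x_j=(\varepsilon_j,z_j)+o(\varepsilon_j)$ with j < k. For i ≡ j we have $h_i(\tilde x_j)=o(\varepsilon_j)$ and $\nabla h_i(\tilde x_j)=(-\varepsilon_{j+1},\varepsilon_j\nabla p_i)+o(\varepsilon_j)$. Take

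$$d=-\nabla(g+h_i)(\tilde x_j)=(\varepsilon_{j+1},z_{j+1}-z_j)+O(\varepsilon_j).$$

The model value of $h_i$ is $\varepsilon_j-\varepsilon_{j+1}^2+o(\varepsilon_j)>0$, and that of $h_{1-i}$ tends to −1/2. By (T),

$$\tilde x_{j+1}=\tilde x_j+d=(\varepsilon_{j+1},z_{j+1})+o(\varepsilon_{j+1}).$$

Thus $\|x_k-\tilde x_k\|=\varepsilon_k(1+o(1))$, and $\varepsilon_k\ge\frac14\sigma^{2^{-k}}$. Q.E.D.

## 4. Sensitivity of the computed solution

The estimates above say nothing as k → ∞. In this section the $f_i$ are convex quadratics with Hessians at most I/4, and (1.1) may have many solutions. We call two starting points a *σ-pair* if they are at distance σ from each other and both lie within distance 1 of a common solution. Put

$$\Lambda=\log_2\log_2(1/\sigma).$$

Throughout, σ is positive and smaller than a suitable absolute constant.

**Theorem 4.1.** The unit-step runs from a σ-pair converge to solutions and satisfy

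$$\sup_k\|x_k-\tilde x_k\|\le C/\Lambda,$$

where C is an absolute constant, independent of m and n.

**Proof.** We begin with standard estimates (compare [5, §2.3]). For every u we have $\varphi(u)\ge\tau-d^T(u-x-d)$, and also $\varphi(x+d)\le\tau+\frac18\|d\|^2$. Hence

$$2\big(\varphi(x+d)-\varphi(u)\big)\le\|x-u\|^2-\|x+d-u\|^2-\tfrac34\|d\|^2. \tag{4.1}$$

Taking u = x shows that each step lowers φ by at least $\frac78\|d\|^2$. Taking u to be a solution shows that the distance to u never increases, and that $\varphi(x_p)-\min\varphi\le1/(2p)$. So both runs remain in a common unit ball and converge to solutions, and

$$\sum_{j\ge p}\|d_j\|^2\le\frac4{7p}. \tag{4.2}$$

Next we compare the steps at two points x and $\tilde x$. Let $v,\tilde v$ be their multipliers, and let $A,\tilde A$ be the Hessians of $f_v,f_{\tilde v}$. Write

$$\|w\|_A^2=w^TAw,\qquad e=\tilde x-x,\qquad\zeta=\tilde d-d,\qquad e_+=e+\zeta.$$

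The model value of $f_v$ at $(\tilde x,\tilde d)$ is at most $\tilde\tau$. Since $f_v$ is quadratic, this reads

$$\tilde\tau\ge\tau-d^Te_++\tfrac12\|\tilde d+e\|_A^2-\tfrac12\|\tilde d\|_A^2.$$

Adding the symmetric inequality gives

$$\|e_+\|^2+\|\zeta\|^2\le\|e\|^2+\|\tilde d\|_A^2-\|\tilde d+e\|_A^2+\|d\|_{\tilde A}^2-\|d-e\|_{\tilde A}^2. \tag{4.3}$$

We use (4.3) in three ways. Put $a=\|d\|_A^2$ and $\tilde a=\|\tilde d\|_{\tilde A}^2$.

First, along the two runs the vectors $e,d,\tilde d$ have norms at most 2. Therefore $\|e_+\|^2\le(\|e\|+\frac12\|d\|+\frac12\|\tilde d\|)\|e\|\le4\|e\|$, and

$$\|e_j\|\le4\sigma^{2^{-j}}. \tag{4.4}$$

Second, $\|\tilde d\|_A^2\le2a+\frac12\|\zeta\|^2$, and the same holds with the runs interchanged. Therefore

$$\|e_{j+1}\|^2\le\|e_j\|^2+2a_j+2\tilde a_j. \tag{4.5}$$

Third, apply (4.3) to two consecutive points of one run, so that $e=d$ and $e_+=\tilde d$. Then

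$$\|\tilde d\|_A^2-\|\tilde d+d\|_A^2=-3a-2d^TA\zeta\le-\tfrac73a+\tfrac38\|\zeta\|^2,\qquad\|d\|_{\tilde A}^2\le\tfrac53\tilde a+\tfrac58\|\zeta\|^2.$$

Thus the nonnegative numbers $E_j=\|d_j\|^2-\frac53a_j$ satisfy $E_{j+1}\le E_j-\frac23a_j$. By monotonicity and (4.2), $E_{2p}\le4/(7p^2)$. It follows that $\sum_{j\ge2p}a_j\le p^{-2}$, and likewise for the second run.

Use (4.4) up to j = 2p and (4.5) afterwards. This gives

$$\sup_j\|e_j\|\le4\sigma^{4^{-p}}+2/p.$$

For $p=\lfloor\Lambda/4\rfloor$ we have $\sigma^{4^{-p}}\le2^{-2^{\Lambda/2}}$, and the result follows. Q.E.D.

Both remaining lower bounds come from one construction in the plane, with x = (s,y). Let 0 < α ≤ 1/7 and γ = α/200. Let $s_0>\dots>s_N$ and $y_0,\dots,y_N$ satisfy

$$\alpha s_N=1,\quad\alpha s_0\le3,\quad s_{N-1}-s_N\ge\tfrac12,\quad0<y_j\le\tfrac14\min\{1,(s_i-s_j)^2\}\ \ (i\ne j). \tag{4.6}$$

Put $u_N=0$. For j < N, let $u_j$ be the positive root of $u_j(u_j+y_j)=\gamma y_j$, so that

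$$\tfrac12\min\{\gamma,\sqrt{\gamma y_j}\}\le u_j\le\min\{\gamma,\sqrt{\gamma y_j}\}. \tag{4.7}$$

Set $x_j=(s_j,y_j)$, $d_j=(-\alpha s_j,u_j)$ and $\tau_j=\frac\alpha2(1-\alpha-2\gamma)s_j^2$. The functions are

$$\begin{aligned}
f_j^+(x)&=\tau_j-d_j^T(x-x_j-d_j)+\gamma(s_j-s+y-y_j)^2,& f_j^-(s,y)&=f_j^+(s,-y)\quad(j<N),\\
f_N(x)&=\tau_N-d_N^T(x-x_N-d_N),& f_{N+1}(x)&=\tau_N.
\end{aligned} \tag{4.8}$$

This family is invariant under y ↦ −y, so the mirror image of a run is again a run.

**Lemma 4.2.** For the functions (4.8), $d(x_j)=d_j$ and $\tau(x_j)=\tau_j$ for 0 ≤ j ≤ N. The point $x_N+d_N$ is a solution, with value $\tau_N$.

**Proof.** At $x_j$ the function $f_j^+$ (or $f_N$ if j = N) has gradient $-d_j$ and model value $\tau_j$. By (T), it suffices to show that no other model value at $(x_j,d_j)$ exceeds $\tau_j$. This is clear for $f_{N+1}$. For $f_j^-$ the excess over $\tau_j$ is

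$$2\gamma y_j-4\gamma y_j(\alpha s_j-u_j-y_j)<0.$$

For $f_i^\pm$ with i ≠ j, put $\Delta=s_i-s_j$ and $e=\pm y_j-y_i$. The excess is

$$-\tfrac12(1-\alpha)(\alpha-2\gamma)\Delta^2+u_i\big(y_i+u_i\mp(y_j+u_j)\big)+2\gamma\big[e\Delta+e(\tfrac e2+\alpha s_j\pm u_j)\pm\Delta u_j\big].$$

The first term is at most $-84\gamma\Delta^2$. By (4.6) and (4.7), the second is at most $\frac34\gamma\Delta^2$. Since $|e|\le\frac12\min\{1,\Delta^2\}$ and $u_j\le\frac14\min\{1,|\Delta|\}$, the bracket is at most $(\frac12+\frac74+\frac14)\Delta^2$. So the excess is at most $-78\gamma\Delta^2$.

For $f_N$ and j < N, put $\Delta=s_N-s_j\le-\frac12$. The excess equals the first term above minus $2\gamma\Delta(\frac\Delta2+\alpha s_j)$. It is therefore at most $-84\gamma\Delta^2+6\gamma|\Delta|<0$.

Finally, $d_N=(-1,0)$, so $f_i^\pm(x_N+d_N)$ exceeds its model value by γ. As |Δ| ≥ 1/2, it remains below $\tau_N$. Hence $\varphi(x_N+d_N)=\tau_N$, which is optimal because $f_{N+1}\equiv\tau_N$. Q.E.D.

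**Theorem 4.3.** There is a planar problem with O(Λ) functions and a σ-pair whose unit-step runs terminate at solutions at least $1/(3600\lceil\Lambda\rceil)$ apart. Thus Theorem 4.1 is sharp up to its constant.

**Proof.** Let $M=\lceil\Lambda\rceil$, N = 2M ≥ 8 and α = 1/N. Put

$$s_j=N(1-\alpha)^{j-N},\qquad y_0=\tfrac32N\sigma,\qquad y_{j+1}=y_j+u_j.$$

Then $\alpha s_0\le3$, $s_j-s_{j+1}\ge1$ and $y_j\le y_0+N\gamma\le\frac14$, so (4.6) holds. We have $x_{j+1}=x_j+d_j$. By Lemma 4.2, the runs from $(s_0,\pm y_0)$ end at the solutions $(N-1,\pm y_N)$.

Since $y_{j+1}^2\ge u_jy_{j+1}=\gamma y_j$, we obtain

$$y_M/\gamma\ge(y_0/\gamma)^{2^{-M}}\ge\sigma^{2^{-M}}\ge\tfrac12.$$

By (4.7), $u_j\ge\gamma/3$ for M ≤ j < N. Therefore $y_N\ge M\gamma/3=1/1200$. Both starting points are within distance 3N of $(N-1,y_N)$, and rescaling by 3N gives the theorem. Q.E.D.

Han favors θ because it responds to functions other than the active ones [3, §2]. Our last result shows that functions which are inactive in every subproblem can, through θ, remove the uniform continuity of Theorem 4.1 altogether. They shorten the steps, so the error grows while the run is still far from a solution.

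**Theorem 4.4.** There is a planar problem with O(log(1/σ)) functions, counted with repetitions, and a σ-pair with the following property. The two runs of Han's method, started with $\eta_0=\varphi(x_0)=\varphi(\tilde x_0)$, terminate after $\lceil\Lambda\rceil+1$ iterations at solutions more than $10^{-6}$ apart.

**Proof.** Let $N=\lceil\Lambda\rceil$ and α = 1/7, so that γ = 1/1400. Put

$$h_j=2^{j-N},\qquad s_j=8-h_j,\qquad\lambda_j=7h_j/s_j,\qquad y_0=\tfrac32\sigma,\qquad y_{j+1}=y_j+\lambda_ju_j.$$

For j ≤ N we have $x_{j+1}=x_j+\lambda_jd_j$ and $\frac78h_j\le\lambda_j\le h_j$. Also $\lambda_N=1$ and $x_{N+1}=(6,y_N)$.

*Growth of the error.* Let $Z_j=y_j/(\gamma h_j^2)$. Then $Z_0=2100\cdot4^N\sigma$ lies in [σ, 1]. If j < N and $Z_j\le1$, then (4.7) gives

$$\tfrac1{10}\sqrt{Z_j}\le Z_{j+1}\le\tfrac12.$$

Hence $y_j\le\gamma h_j^2$ for all j ≤ N. Since $|s_i-s_j|\ge h_j/2$ for i ≠ j, (4.6) holds. Moreover $100Z_N\ge(100Z_0)^{2^{-N}}\ge\frac12$, so

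$$y_N\ge\gamma/200. \tag{4.9}$$

*The problem.* To (4.8) we add $2^{N+4}$ copies of the following function of s alone:

$$S(s)=\rho\big(\tfrac3{28}s^2-\tfrac17s\big),\qquad\rho=\tfrac{599}{600}.$$

Note that $\tau_j=\frac3{49}\rho s_j^2$ and $S(6)=\tau_N$. In particular, $x_{N+1}$ is still a solution.

Suppose that 7 ≤ s ≤ 8 and |y| ≤ γ. Since

$$\tau_i+\tfrac17s_i(s-\tfrac67s_i)\le\tfrac17s_is-\tfrac3{49}s_i^2\le\tfrac1{12}s^2,$$

every function in (4.8) is at most $s^2/12+2\gamma$. On the other hand, $S/\rho-s^2/12=s(s-6)/42\ge\frac16$ and $S/\rho<6$, so $S\ge s^2/12+\frac16-\frac1{100}$. Thus S strictly exceeds all the functions (4.8) at $x_0,\dots,x_N$. In particular $\eta_0=S(s_0)$.

*The directions.* For j ≤ N, let $\ell_j$ be the affine function that agrees with S at $s_j$ and at $s_{j+1}=2s_j-8$. Direct calculation gives

$$\ell_j'=\rho\big(\tfrac9{28}s_j-1\big)\in\big(0,\tfrac{11}7\rho\big),\qquad\ell_j(\tfrac67s_j)=\tau_j,\qquad S-\ell_j=\tfrac3{28}\rho(s-s_j)(s-s_{j+1}).$$

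The tangent to S at $s_j$ lies strictly below $\ell_j$ for $s<s_j$. So the model value of S at $(x_j,d_j)$ is less than $\tau_j$, and the directions of Lemma 4.2 are unchanged.

*The line-searches.* Suppose that the run has reached $(x_j,S(s_j))$. Along its search segment $\eta=\ell_j(s)$. If j < N, then near $s=s_{j+1}$ we have

$$\theta=\ell_j+2^{N+4}\max\{S-\ell_j,0\}.$$

As a function of s, this has right derivative $\ell_j'>0$ at $s_{j+1}$. Its left derivative there is

$$\ell_j'-2^{N+4}\cdot\tfrac3{28}\rho h_j<\rho\big(\tfrac{11}7-\tfrac{12}7\big)<0.$$

By convexity, the line-search returns $(x_{j+1},S(s_{j+1}))$.

If j = N, then $\theta=\tau_N$ at λ = 1, while $\theta\ge\eta>\tau_N$ for λ < 1. So the run ends at $(6,y_N)$, and its mirror image ends at $(6,-y_N)$.

Rescaling by 3 turns $(s_0,\pm y_0)$ into a σ-pair. By (4.9), the two solutions are then at least $\gamma/300>10^{-6}$ apart. Q.E.D.

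The repetitions are not needed for the separation. Subtract small distinct positive constants from the copies of S. The two end points remain solutions. Each of the N+1 line-searches above has a unique minimizer, so by continuity the new runs come arbitrarily close to those end points. By (4.1), no later step of length λ ∈ [0,1] increases the distance to a solution.

## REFERENCES

1. A. Attia and T. Koren, "Algorithmic Instabilities of Accelerated Gradient Descent," Advances in Neural Information Processing Systems, 34 (2021).
2. D. Davis and D. Drusvyatskiy, "Proximal Methods Avoid Active Strict Saddles of Weakly Convex Functions," Found. Comput. Math., 22 (2022); arXiv:1912.07146.
3. S. P. Han, "On the Validity of a Nonlinear Programming Method for Solving Minimax Problems," MRC Technical Summary Report #1891, University of Wisconsin-Madison, 1978.
4. P. Mestres, A. Allibhoy and J. Cortés, "Regularity Properties of Optimization-Based Controllers," arXiv:2311.13167.
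5. Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.
6. S. M. Robinson, "Generalized Equations and Their Solutions, Part II: Applications to Nonlinear Programming," Mathematical Programming Study, 19 (1982), pp. 200-221.
7. B. F. Svaiter, "Hölder Continuity of the Steepest Descent Direction for Multiobjective Optimization," arXiv:1802.01402, 2018.
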